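# The Price of an Invertible Output: Communication–Utility Trade-offs in Utility-Optimized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-optimized Local Differential Privacy (ULDP) protects only s of the d values in a domain, so the mean squared error (MSE) of frequency estimation can be independent of d. Existing ULDP mechanisms pay for this with messages long enough to name any non-sensitive value. We determine how much of that cost is necessary, for ε ≤ ln s, i.i.d. data, public randomness and sequential interaction.

With b-bit messages and 2^b ≥ e^ε, ULDP is as hard as ordinary LDP on **s + (e^ε−1)(d−s)/2^b** values. This holds up to absolute constants for every number of users. For large populations, log₂(1+(e^ε−1)d/s) ± O(1) bits are therefore necessary and sufficient for order-optimal MSE.

Two rounds attain the trade-off. We also determine the one-round rate, and show that one round can need exponentially more users. Finally, high-low LDP, which is equivalent to ULDP when messages are unrestricted, can need exponentially fewer bits.

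## 1 Introduction

Local Differential Privacy (LDP) lets an untrusted server estimate frequencies from perturbed reports. Its relaxation ULDP [2] protects s sensitive values and lets the other d−s be disclosed through *invertible* outputs.

He et al. [1] give a general conversion from LDP to ULDP. Their three mechanisms have the order-optimal MSE O(se^ε/(n(e^ε−1)²)) for n users. The cheapest, uLH, sends O(log(e^ε+d−s)) bits. Yoon et al. [4] later found the exact asymptotic MSE when message length is unrestricted.

Neither work gives a lower bound on communication. Under LDP, O(1+ε) bits suffice for order-optimal MSE on any domain [6]. Does sensitivity distinction really cost another log(d−s) bits?

The answer is governed by one number. If each message takes at most m = 2^b values, define the **effective domain size**

$$d_{\rm eff}=s+\frac{(e^\varepsilon-1)(d-s)}{m}.$$

A lower bound in terms of d_eff faces two obstacles. First, one invertible output can prove that a value is present, so the divergences used in LDP lower bounds become infinite. Second, an interactive server can use protected outputs to decide where to aim its few invertible ones, and this really helps. We handle the first obstacle by dominating the protocol with a process that never discloses the value in question. We handle the second by stopping once that value has been targeted too often.

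Our contributions, all for ε ≤ ln s in the model of Section 2.1, are as follows:

- For m ≥ e^ε and every n, the minimax MSE has the same order as under LDP on d_eff values, and two rounds attain it. We also find the one-round rate (Theorems 1 and 3).
- A one-round mechanism, wLH, is order-optimal with log₂(1+(e^ε−1)d/s)+O(1) bits. For large n this is optimal up to an additive constant (Theorem 2 and Corollary 1).
- There are instances on which two rounds need exponentially fewer users than one (Corollary 2).
- There are instances on which high-low LDP [3], which [1] treats as equivalent to ULDP, needs exponentially fewer bits (Theorem 4 and Corollary 3).

## 2 Preliminaries

### 2.1 Problem Definition and Notations

The domain X consists of a sensitive set X_S of size s ≥ 2 and a non-sensitive set X_N of size N = d−s. Each of n users draws one value independently from an unknown distribution c. We assume 0 < ε ≤ ln s and write

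$$u=e^\varepsilon-1,\qquad \rho=1-e^{-\varepsilon},\qquad \gamma=\rho u=(e^\varepsilon-1)^2/e^\varepsilon .$$

The symbols ≲, ≳ and ≍ hide absolute constants.

In a **sequential protocol**, users speak once each, in order. User i applies a mechanism Q_i with at most m outputs, where m ≥ 2 is an integer. The mechanism is determined by public randomness and the earlier messages.

In a **one-round** protocol, Q_i depends only on the public randomness. In a **two-round** protocol, the mechanisms of a second batch of users may also depend on the messages of the first batch.

**Threat Model.** The server is semi-honest. Each Q_i must be private for every value of the public randomness and every history.

### 2.2 Utility-Optimized LDP

**Definition 1** (ULDP [2]). *A mechanism Q satisfies ULDP if each output y is of one of two kinds. A* protected *output has Q(y|x) ≤ e^ε Q(y|x′) for all x, x′. An* invertible *output can be produced by exactly one input, which is non-sensitive. We say that it* names *that input.*

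Let r(x) be the probability that input x is named. A sensitive input always produces a protected output, so every input does so with probability at least e^{−ε}. Hence r(x) ≤ ρ. At most m values can be named, so

$$\sum_x r(x)\le \rho m. \tag{1}$$

**Definition 2** (High-low LDP [3]). *A mechanism Q satisfies high-low LDP if Q(y|x) ≤ e^ε Q(y|x′) for all y, all x ∈ X_S and all x′ ∈ X.*

ULDP implies high-low LDP. Conversely, every high-low mechanism is a post-processing of a ULDP mechanism: cap Q(y|x) at the largest probability that a sensitive input gives to y, and name x with the remaining probability.

### 2.3 Utility Metrics

As in [1], the communication cost is log₂ m. Public hash functions and messages from the server are not counted. Let R_seq and R₁ be the minimax values of the MSE E‖ĉ−c‖₂² over sequential and one-round ULDP protocols. A protocol is *order-optimal* if its worst-case MSE is O(s/(nγ)).

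Put I(α) = ρα ln(1+uα), and note that I(α) ≤ γα². For real D ≥ s, define

$$\Phi(D)=\max\{\alpha\in(0,1]:\ nI(\alpha)\le\ln(1+D\alpha)\}. \tag{2}$$

The case N = 0 of our theorems shows that Φ(D) is the order of the minimax MSE under LDP on D values. In other words, a small MSE α takes about ln(1+Dα)/I(α) users.

**Lemma 1.** *For D ≥ s:*

*(a) The inequality in (2) holds on (0, Φ(D)], with equality at Φ(D) if Φ(D) < 1.*

*(b) min{1, 1/(nρ)} ≤ Φ(D) ≤ D/(nγ).*

*(c) Φ is nondecreasing, and Φ(2D) ≤ 2Φ(D).*

*(d) If DΦ(D) ≤ 1, then Φ(D) ≥ D/(2nγ).*

*Proof.* The inequality in (2) reads nρα ≤ G_D(α), where G_D(α) = ln(1+Dα)/ln(1+uα). In terms of v = ln(1+uα), the numerator is ln(1+(D/u)(e^v−1)). This function of v vanishes at 0, and it is concave because D ≥ u. So G_D is nonincreasing, with values in [1, D/u]. Together with G_D ≤ G_{2D} ≤ 2G_D, this gives (a)–(c).

For (d), α = Φ(D) is less than 1, so nγα² ≥ nI(α) = ln(1+Dα) ≥ Dα/2. □

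## 3 Lower Bound Framework

We bound the average MSE under a prior, so we may fix the public randomness and the server's coins. Write r_i for the function r of Q_i. The **exposure** of x is T_x = Σ_i r_i(x), a function of the transcript.

Fix a sensitive value x₀. Our priors are supported on x₀ and a set A of size M ≥ 1. We use two choices:

- A = X_S∖{x₀}, with T = 0;
- A = X_N, with T = nρm.

In both cases (1) gives Σ_{x∈A} r_i(x) ≤ T/n. Hence Σ_{x∈A} T_x ≤ T on every transcript.

We begin with a standard Assouad argument for interactive protocols (cf. [9]).

**Lemma 2.** *Every sequential ULDP protocol has worst-case MSE ≳ min{1/M, M/(nγ+T)}. It also has worst-case MSE ≳ min{1/M, M/(nm)}.*

*Proof.* Let β = 1/(4M) and α ≤ β. Draw Z uniformly from {0,1}^A and set c_x = β+αZ_x on A. Give x₀ the remaining mass, which is at least 1/2. Under a mechanism Q, output y then has probability at least

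$$\mu(y)=\beta\sum_{x\in A}Q(y|x)+\tfrac12Q(y|x_0).$$

By the χ² bound, flipping Z_x changes the output law by KL divergence at most α²V(x), where

$$V(x)=\sum_{y:\mu(y)>0}\frac{(Q(y|x)-Q(y|x_0))^2}{\mu(y)}.$$

For protected y, the difference |Q(y|x)−Q(y|x₀)| is at most 2uμ(y), and also at most ρ(Q(y|x)+Q(y|x₀)). So protected outputs contribute at most 4γ to V(x). Outputs naming x contribute r(x)/β, and the rest contribute nothing. Thus Σ_{x∈A}V(x) ≤ MΓ with Γ = 4γ+4T/n.

Alternatively, bounding the numerator by Q(y|x)+Q(y|x₀)² gives the same inequality with Γ = 4m+2.

For either Γ, take α = min{β, (2nΓ)^{−1/2}}. By the chain rule, the KL divergence between the transcript laws before and after flipping Z_x, averaged over Z and x, is at most nα²Γ ≤ 1/2. By Pinsker's inequality, the average total variation distance is at most 1/2. So any guess of Z_x errs with average probability at least 1/4. Rounding ĉ_x errs only when |ĉ_x−c_x| ≥ α/2. The MSE is therefore at least Mα²/16. □

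Lemma 2 is weak on large domains, where communication matters most. There the hard distributions are sparse, and we must separate what the server learns with and without seeing a name.

**Lemma 3.** *Let x ≠ x₀, and let the distribution c⁰ have no mass at x and mass at least α at x₀. Obtain c¹ by moving mass α from x₀ to x. Let P₀ and P₁ be the corresponding transcript laws. There is a law P̃ with*

$$\mathrm{KL}(\tilde P\,\|\,P_0)\le 2nI(\alpha)$$

*under which every prefix that does not name x is at least as likely as under P₁.*

*Proof.* Fix a history. Let Q be the next mechanism, with output laws p₀ and p₁. Over protected outputs, Q(·|x) sums to at most 1 and Q(·|x₀) sums to 1. So there is a probability vector Q′ on the protected outputs with

$$Q(y|x)\le Q'(y)\le\max\{Q(y|x),Q(y|x_0)\}.$$

Set p̃ = p₀+α(Q′−Q(·|x₀)), which is a mixture of Q′ and rows of Q. It equals p₀ on invertible outputs. It is at least p₁ on every output that does not name x.

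For protected y, let ℓ = min_{x′}Q(y|x′). Both p̃(y) and p₀(y) are at least ℓ, and they differ by at most αuℓ. So their log-ratio is at most ln(1+uα) in absolute value. Also |Q′(y)−Q(y|x₀)| ≤ ρ(Q′(y)+Q(y|x₀)), so ‖p̃−p₀‖₁ ≤ 2ρα. Hence

$$\mathrm{KL}(\tilde p\|p_0)\le\sum_y(\tilde p(y)-p_0(y))\ln\frac{\tilde p(y)}{p_0(y)}\le 2I(\alpha).$$

Let P̃ draw each message from p̃, and apply the chain rule. □

**Lemma 4.** *Let α ∈ (0,1] and Λ = e^{4nI(α)}, and suppose Mα ≥ 16Λ. A sequential ULDP protocol has worst-case MSE at least α/32 if either*

*(i) M ≥ 128αTΛ, or*

*(ii) it has one round and M ≥ 8αT.*

*Proof.* **The prior.** Take k = ⌊1/α⌋ disjoint blocks A₁,…,A_k ⊆ A of size B = ⌊M/k⌋. Then k ≥ 1/(2α), kB ≥ M/2 and B ≥ Mα/2. Independently for each j, let J_j be ⊥ with probability 1/2, and uniform on A_j otherwise. Put mass α on each J_j ≠ ⊥, and the rest on x₀.

Let Ĵ_j maximize ĉ over A_j. If J_j ≠ ⊥ and Ĵ_j ≠ J_j, the squared error on block j is at least α²/2.

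Choose j uniformly, x uniformly in A_j, and the other blocks from the prior. Let P₀ and P₁ be the transcript laws for J_j = ⊥ and J_j = x, and take P̃ from Lemma 3. Angle brackets denote averages over these choices.

With σ = ⟨P₁(Ĵ_j = x)⟩, the average MSE is at least k(1−σ)α²/4 ≥ (1−σ)α/8. It suffices to prove σ ≤ 3/4.

**Case (i).** Let F be the event that T_x > 1/(4α) or Ĵ_j = x. Let τ ∈ {0,…,n} be the largest index with r₁(x)+…+r_τ(x) ≤ 1/(4α).

The first i−1 messages determine r_i, and hence whether i ≤ τ. So τ is a stopping time. Under P₁, user i names x with conditional probability αr_i(x). Thus the probability that one of the first τ users names x is at most 1/4.

The first τ messages determine F, because F occurs exactly when τ < n, or τ = n and Ĵ_j = x. Summing Lemma 3 over the stopped prefixes in F that do not name x gives

$$\sigma\le\langle P_1(F)\rangle\le\tfrac14+\langle\tilde P(F)\rangle. \tag{3}$$

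Next we bound F under P₀. This law does not depend on which x ∈ A_j was chosen, so ⟨P₀(Ĵ_j = x)⟩ = 1/B. Averaged over the other blocks, P₀ is the transcript law under the prior, conditioned on an event of probability 1/2. It is therefore at most twice the unconditioned law. On any transcript, at most 4αT values in A have exposure above 1/(4α). Hence

$$\langle P_0(F)\rangle\le\frac1B+\frac{8\alpha T}{kB}\le\frac{2}{M\alpha}+\frac{16\alpha T}{M}\le\frac1{4\Lambda}. \tag{4}$$

Convexity of KL divergence and data processing now give

$$\langle\tilde P(F)\rangle\ln(4\Lambda)\le 2nI(\alpha)+\ln 2=\tfrac12\ln(4\Lambda).$$

By (3), σ ≤ 3/4.

**Case (ii).** The exposures are now constants. The average P₁-probability that x is ever named is at most αT/(kB) ≤ 1/4. So (3) holds for F = {Ĵ_j = x}. For this event ⟨P₀(F)⟩ = 1/B ≤ 1/(4Λ), and we conclude as before. □

**Theorem 1.** *For m ≥ e^ε and all n ≥ 1,*

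$$R_{\rm seq}\gtrsim\Phi(d_{\rm eff}),\qquad R_1\gtrsim\min\Big\{\Phi(d),\ \Phi(s)+\frac{N}{n\rho m}\Big\}.$$

*Proof.* We first combine Lemmas 2 and 4. Suppose φ ∈ (0,1] satisfies

$$nI(\varphi)\le\ln(1+2M\varphi),\qquad \varphi\le\frac{2M}{n\gamma+T}, \tag{5}$$

and suppose that either the protocol has one round or

$$\varphi\, T e^{nI(\varphi)/2}\le 2M. \tag{6}$$

We claim that the worst-case MSE is ≳ φ.

Put α = φ/256. Since I(α) ≤ I(φ)/256, we have Λ ≤ e^{nI(φ)/2} ≤ (1+2Mφ)^{1/2}. So there is an absolute constant C₀ such that Mφ ≥ C₀ implies Mα ≥ 16Λ. In that case Lemma 4 applies: (6) gives condition (i), and for one round (5) gives condition (ii). If Mφ < C₀, the claim follows from Lemma 2 and (5).

**Sensitive values.** Take M = s−1, T = 0 and φ = Φ(s). Lemma 1 gives (5), and (6) is trivial. So R₁ ≥ R_seq ≳ Φ(s).

From now on M = N and T = nρm. Note that T ≥ nγ.

**Sequential protocols.** Put D = uN/m ≤ N. If D ≤ s, then Φ(d_eff) ≤ 2Φ(s) and we are done. Otherwise take φ = Φ(D) ≥ Φ(d_eff)/2. Lemma 1 gives (5), since φ ≤ D/(nγ) = N/T.

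Set λ = nρφ and ξ = N/(Tφ) ≥ 1, so that Dφ = ξλuφ. If λ < 2, then φ ≤ 2Φ(s) by Lemma 1(b), and again we are done. If λ ≥ 2, Bernoulli's inequality gives

$$nI(\varphi)\le\ln(1+\xi\lambda u\varphi)\le\ln(2\xi)+\ln\!\Big(1+\frac\lambda2u\varphi\Big)\le\ln(2\xi)+\frac{nI(\varphi)}2 .$$

This is (6).

**One round.** If N ≤ s, then Φ(d) ≤ 2Φ(s). Otherwise φ = min{N/T, Φ(N)} satisfies (5), and the minimum in the theorem is at most Φ(s)+2φ. □

## 4 Mechanism Instantiation

### 4.1 wLH

*Windowed Local Hashing* combines local hashing [5] with the grouping idea of [10]. Each user may name values only in a small public window.

**Perturbation.** Fix integers g ≥ 2 and 1 ≤ w ≤ N. Each user receives a public uniformly random function H: X_S → [g] and a public uniformly random w-subset W ⊆ X_N.

- A sensitive x reports H(x) with probability e^ε/(u+g), and each other element of [g] with probability 1/(u+g).
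- A value in W names itself with probability u/(u+g). Otherwise it reports a uniform element of [g].
- Any other value reports a uniform element of [g].

There are g+w outputs. For every H, W and input, each element of [g] has probability between 1/(u+g) and e^ε/(u+g). So wLH satisfies ULDP.

**Utility analysis.** We use the pure framework of [1]. Suppose each sensitive value is *supported* with probability p by the report of a holder, and with probability q < p by any other report. Suppose each non-sensitive value is supported with probability z by the report of a holder, and never otherwise. By [1, Theorems 2 and 4], the centered and rescaled support counts are then unbiased. On a fixed dataset with non-sensitive fraction θ, their MSE is

$$\frac1n\Big((1-\theta)\frac{1-p-q}{p-q}+s\frac{q(1-q)}{(p-q)^2}+\theta\frac{1-z}{z}\Big). \tag{7}$$

**Theorem 2.** *On every fixed dataset, the MSE of wLH is at most*

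$$1+\frac{uN}{sw}\cdot\frac{g-1}{u+g}$$

*times the MSE given in [1, Eq. (47)] for uLH with the same g. With g = ⌈e^ε⌉ and w = ⌈uN/s⌉, wLH is order-optimal and has at most 3+ud/s outputs.*

*Proof.* Let a report y ∈ [g] support H⁻¹(y). Let a report naming x support {x} ∪ H⁻¹(1). The report of a non-sensitive user is independent of H. So the framework applies with

$$p=\frac{e^\varepsilon}{u+g},\qquad q=\frac1g,\qquad z=\frac{wu}{N(u+g)}.$$

The values p and q are those of uLH, so the first two terms of (7) agree for the two mechanisms. Put Δ = p−q and v = q(1−q)/Δ² = (u+g)²/(u²(g−1)). These two terms sum to

$$(1-\theta)\big(p(1-p)/\Delta^2+(s-1)v\big)+\theta sv\ \ge\ \theta sv.$$

The third term is at most θ/z = θsv·uN(g−1)/(sw(u+g)). This proves the ratio.

For g = ⌈e^ε⌉ we have u+g ≤ 2e^ε, so

$$\Delta=\frac{(g-1)u}{g(u+g)}\ge\frac\rho4 . \tag{8}$$

The first two terms of (7) are then at most 4/ρ+16s/γ ≲ s/γ, and our choice of w makes the ratio at most 2. Sampling the dataset adds at most 1/n. Finally, g+w ≤ e^ε+uN/s+2 = 3+ud/s. □

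### 4.2 Screened Windows

When m is too small for wLH, we use protected reports to shortlist values, and draw windows from the shortlist. Locating heavy values before estimating them follows [12, 13].

**Perturbation.** Form three groups of n′ = ⌊n/3⌋ users. For n ≥ 3 we have n′ ≥ n/5.

Groups 1 and 2 apply the first rule of wLH to every value, with H: X → [g] and g = ⌈e^ε⌉ ≤ m. This is ordinary local hashing. In each group, the number S_x of reports equal to the user's H(x) is Bin(n′, 1/g+Δc_x). By (8), the unbiased estimate c̃_x = (S_x/n′−1/g)/Δ has variance

$$v_x\lesssim\frac1{n\gamma}+\frac{c_x}{n\rho}. \tag{9}$$

Group 3 is given a list L′ ⊆ X_N. Each user receives a public random window of min{m−1, |L′|} listed values. A user whose value is in the window names it with probability ρ. In all other cases the report is ⊥. This satisfies ULDP. The rescaled counts are unbiased on L′, with total variance

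$$\lesssim\frac{1+|L'|/m}{n\rho}. \tag{10}$$

**Utility analysis.** Group 1 builds the shortlist.

**Lemma 5.** *Let n ≥ 3, D ≥ s and α = Φ(D) < 1. From the reports of Group 1, the server can compute a set L such that, for every A ⊆ X,*

$$\mathbb E|L\cap A|\le 2n\gamma\alpha\Big(1+\frac{|A|}{D}\Big),\qquad \mathbb E\sum_{x\notin L}c_x^2\lesssim\alpha .$$

*Proof.* If Dα ≤ 1, take L = X and use Lemma 1(d). Otherwise nγα² ≥ nI(α) ≥ ln 2, so 1/α ≤ 2nγα. In this case take L = {x : c̃_x ≥ 80α}.

Couple S_x = U+V, where U ∼ Bin(n′, Δc_x) and V ∼ Bin(n′, 1/g) may be dependent. Put t = 40n′Δα. If x ∈ L, then U ≥ t or V ≥ n′/g+t.

Markov's inequality bounds the probability of the first event by c_x/(40α). By (8), t/2 ≥ nρα and tg/n′ ≥ uα. So Bennett's inequality bounds the probability of the second by

$$\exp\!\big(-\tfrac t2\ln(1+tg/n')\big)\le e^{-nI(\alpha)}=\frac1{1+D\alpha}.$$

Summing over A gives E|L∩A| ≤ (1+|A|/D)/α, which proves the first claim.

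For the second claim, values with c_x < 160α contribute at most 160α in total. There are at most 1/α other values. For each of them, Chebyshev's inequality gives c_x² Pr[x ∉ L] ≤ 4v_x. By (9) and Lemma 1(b), they contribute ≲ 1/(nγα)+1/(nρ) ≲ α. □

**Theorem 3.** *For m ≥ e^ε and all n ≥ 1,*

$$R_{\rm seq}\asymp\Phi(d_{\rm eff}),\qquad R_1\asymp\min\Big\{\Phi(d),\ \Phi(s)+\frac{N}{n\rho m}\Big\}.$$

*Two rounds attain the first rate.*

*Proof.* Theorem 1 gives the lower bounds. Each protocol below uses Lemma 5 with some D and α = Φ(D). If α = 1 or n ≤ 2, then α ≥ 1/2, and ĉ = 0 already has MSE at most 2α. So assume n ≥ 3 and α < 1. Then 1/(nρ) ≤ α.

**Two rounds.** Take D = d_eff. Set ĉ = 0 outside L, at cost ≲ α. Estimate the values in L∩X_S from Group 2. By (9) and independence of the groups, this costs ≲ E|L∩X_S|/(nγ)+1/(nρ) ≲ α.

In the second round, give Group 3 the list L∩X_N. By (10), the cost on this list is

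$$\lesssim\frac1{n\rho}+\frac{u\alpha}{m}\Big(1+\frac ND\Big)\le3\alpha,$$

because u ≤ m and uN/m ≤ D.

**One round.** Take D = d and estimate all of L from Group 2. This gives MSE ≲ Φ(d).

Alternatively, take D = s, treat X_S as above, and give Group 3 the fixed list X_N. This gives MSE ≲ Φ(s)+N/(nρm).

In neither protocol does any mechanism depend on L. □

### 4.3 Hashed Disclosure under High-Low LDP

High-low LDP permits an output that excludes all sensitive values without identifying the input. Names can therefore be hashed.

**Theorem 4.** *Let m ≥ max{e^ε, 2n+1} and t = ⌈ln d / ln((m−1)/n)⌉. There is a one-round high-low LDP protocol with at most m outputs per user and*

$$\mathrm{MSE}\lesssim\frac{s}{n\gamma}+\frac{t}{n\rho}.$$

*Proof.* We may assume n ≥ 3 and nρ ≥ 1, since otherwise ĉ = 0 suffices. Group 2 estimates the sensitive values with MSE ≲ s/(nγ), by (9).

Each user in Group 3 now receives a public random function H: X_N → [m−1]. A non-sensitive x reports H(x) with probability ρ. In all other cases the report is ⊥. This satisfies Definition 2.

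For x ∈ X_N, the number of reports that match H(x) is U+V. Here U ∼ Bin(n′, ρc_x) counts reports by holders of x. The number V of collisions is binomial with mean ν ≤ n/(m−1) ≤ 1/2. Set ĉ_x = (U+V−t)₊/(n′ρ). Since

$$-\min\{U,t\}\le(U+V-t)_+-U\le(V-t)_+ ,$$

the square of the middle term is at most tU+(V−t)₊². Using Pr[V ≥ k] ≤ ν^k,

$$\mathbb E(V-t)_+^2\le\sum_{j\ge1}(2j-1)\nu^{t+j}\le3\nu^t\le3/d .$$

Including the variance of U and summing over x bounds the MSE on X_N by 2((t+1)n′ρ+3)/(n′ρ)² ≲ t/(nρ). □

## 5 Comparison of the Mechanisms

Table 1: ULDP mechanisms. The last two rows hold for every m ≥ e^ε and are minimax up to constants, among one-round and sequential protocols respectively.

| Mechanism | Rounds | Bits | Order of MSE |
|---|---|---|---|
| uLH [1] | 1 | O(log(e^ε+N)) | s/(nγ) |
| wLH | 1 | log₂(1+ud/s)+O(1) | s/(nγ) |
| Screened windows | 1 | log₂ m | min{Φ(d), Φ(s)+N/(nρm)} |
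| Screened windows | 2 | log₂ m | Φ(d_eff) |

**Communication costs.** For large populations, the cost of wLH is optimal up to an additive constant, even against interactive protocols.

**Corollary 1.** *For every K there is a K′ with the following property. If nγ ≥ K′s² and a sequential ULDP protocol has worst-case MSE at most Ks/(nγ), then m ≥ (1+ud/s)/K′. We do not assume m ≥ e^ε here.*

*Proof.* Let the hidden constants depend on K, and take K′ large. The second bound of Lemma 2 gives s/(nγ) ≳ min{1/s, s/(nm)}. Since nγ ≥ K′s², this forces m ≳ γ. As e^ε ≤ γ+2 and m ≥ 2, we get m ≳ e^ε.

Now apply Theorem 1 with m′ = max{m, ⌈e^ε⌉} ≲ m in place of m. For D = s+uN/m′, it gives α := Φ(D) ≲ s/(nγ). For large K′ we then have α < 1 and ln(1+Dα) = nI(α) ≤ nγα² ≤ ln 2. Lemma 1(d) yields D ≲ s, so m ≳ uN/s. Finally, e^ε+uN/s = 1+ud/s. □

For constant ε, this settles how far the cost of uLH can be lowered. If a constant fraction of the domain is sensitive, O(1) bits suffice. If s ≤ d^{1−Ω(1)}, then Ω(log d) bits are necessary.

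As a numerical example, take the Census parameters of [1], d = 1200 and s = 424, with ε = 1 and g = 4. The g+N+gN = 3884 outputs of uLH need 12 bits. With w = 28, wLH needs 5 bits, and Theorem 2 bounds the increase in MSE by 5.9%.

**Rounds.** When m ≥ d, both rates in Theorem 3 have order Φ(s), so interaction gains only a constant. With shorter messages it can gain much more.

**Corollary 2.** *Let s = 2, ε = ln 2, m = 2^t and N = t2^t, for an integer t ≥ 2. To reach a sufficiently small constant MSE, one round needs more than t users, while two rounds need only O(log t).*

*Proof.* For n ≤ t, we have Φ(d) = 1 and N/(nρm) ≥ 2. So R₁ ≳ 1. On the other hand, d_eff = t+2 and I(α) ≍ α², so Φ(d_eff) ≲ √(ln t/n). □

**Privacy models.** ULDP and high-low LDP give sensitive values the same guarantee, but requiring exact inversion has a cost.

**Corollary 3.** *Let ε = ln 2, d = 2^s and n = s³, with s → ∞. High-low LDP attains order-optimal MSE in one round with O(log s) bits. Sequential ULDP needs s − log₂ s − O(1) bits.*

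*Proof.* Apply Theorem 4 with m = 2n+1, which gives t = s. The ULDP bound is Corollary 1. □

A gap also appears on domains of polynomial size. Take s = 2, ε = ln 2, d = n⁴ and m = n²+1. Theorem 4 gives MSE O(1/n) under high-low LDP, whereas Theorem 3 gives Θ(√(ln n/n)) under ULDP.

## 6 Related Work

Murakami and Kawamoto [2] introduced ULDP. Acharya et al. [3] found the total-variation sample complexity of high-low LDP for ε = O(1), using a mechanism with about log₂ d bits. He et al. [1] and Yoon et al. [4] are the closest works. None of these gives a lower bound under a bit budget.

For LDP, the large-sample MSE is due to [7, 8], and its trade-off with communication to [6]. Exact constants with short messages are studied in [16, 17]. Large and sparse domains are treated in [12, 14, 15]. The case N = 0 of Theorem 3 overlaps with these results, and we use it only as a benchmark. The second bound of Lemma 2 is of the known communication-only type [10, 11].

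Our sparse prior, with a reference value that absorbs unused mass, resembles that of [12]. Acharya et al. [9] showed that interaction can help in testing, for a specially constructed family of channels. The new technical steps here are Lemmas 3 and 4, which handle disclosures that are aimed adaptively and have infinite likelihood ratios.

## 7 Conclusion

For ε ≤ ln s and m ≥ e^ε, each non-sensitive value costs as much as (e^ε−1)/m sensitive values, up to constants in the minimax MSE. Two rounds always attain this rate, and one round sometimes cannot. The results also fix the message length needed for order-optimality in large populations.

Our lower bounds cover fixed-length messages and users who speak once. Expected message length, repeated queries to the same user, and exact constants are left open.
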